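# The Memory Cost of Bounded Deletions for Graph Spanners

Claude

*Autonomous unpublished manuscript*

## Abstract

An insertion-only stream admits a (2k−1)-spanner in Õ(n^{1+1/k}) bits. We study how this bound grows when at most z edges are deleted. Graphs are simple and unweighted, algorithms are randomized, and the input is fixed independently of their coins. The answer is governed by

$$\Lambda_k(n,z)=n^{1+\frac1k}+n^{\frac{2k}{2k-1}}\,z^{\frac{k-1}{2k-1}} .$$

Every graph can be preprocessed into a summary of Õ(Λ_k) bits that yields a (2k−1)-spanner after z deletions. Conversely, for fixed k, estimating even one distance within a factor below 2k+1 requires Ω(Λ_k) bits. The lower bound is unconditional for k = 2, 3, 5 and assumes the Erdős girth conjecture otherwise. In particular, the optimal summary size for stretch 3 is Θ̃(n^{3/2} + n^{4/3}z^{1/3}).

We also give a one-pass algorithm with Õ(Λ_k) bits and stretch 2k+1. Its stretch is 2k−1 when no vertex loses more than Λ_k/n edges, and our lower bound applies to this case too. Thus n^{1/k} arbitrary deletions cost only polylogarithmic factors in one pass. Under the same girth assumption, polynomially more deletions cost polynomially more memory.

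## 1 Introduction

**Spanners in streams.** A subgraph H of G is a ρ-spanner if dist_H(u,v) ≤ ρ for every edge uv of G. In insertion-only streams, stretch 2k−1 is achievable in one pass with Õ(n^{1+1/k}) bits [Bas08, Elk11]. This is optimal under the *girth conjecture for k*, which asserts that there are N-vertex graphs with Ω(N^{1+1/k}) edges and no cycle of length at most 2k. The conjecture is a theorem for k = 2, 3, 5; see [Wen91].

Unrestricted deletions appear far more expensive. The one-pass algorithm of [FKN21] has stretch Õ(n^{2/3}) in near-linear memory, and [CKL22] gives lower bounds for a restricted class of linear sketches.

**Bounded deletions.** Streams with few deletions were introduced in [JW18]. They have since been studied for matchings [KKD25] and spanning forests [CHH+26]. Our starting point is the thesis [SGP], which asks how much memory is needed to keep an insertion-only guarantee under z deletions. For 3-spanners and 2 ≤ z ≤ √n, it obtains Θ(n^{3/2}√z) edges, with the upper bound coming from fault-tolerant spanners [BDR22]. That bound concerns a stored *subgraph* that must serve all deletion sets at once. It leaves the memory of general algorithms undetermined.

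The closest work is by Khanna, Konrad and Putterman [KKP26], who showed that other representations can be smaller than subgraphs. They give deterministic distance oracles with stretch O(log n log log n) in Õ(n√z) bits, and with stretch 7 in Õ(n^{3/2}z^{1/3}) bits. They also extend their methods to spanner sketches and to streams. Parter and Tzalik [PT26] raise the tradeoff between space and stretch for deterministic oracles as an open direction.

**Deletions as post-stream queries.** We follow the formulation of [SGP]. An algorithm reads a set M of edges on V = [n] and keeps a *summary*. It then receives D ⊆ M with |D| ≤ z and must output a spanner of G = (V, M∖D). Memory means the size of the summary. A one-pass algorithm builds its summary while M is streamed, whereas a general summary may be built with unrestricted access to M.

Interleaved streams reduce to this formulation. We buffer the deletions, and cancel a buffered deletion if its edge is reinserted. The extra O(z log n) bits fit within our bounds.

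Throughout, 1 ≤ z ≤ n² and 2 ≤ k ≤ log n. The sets M and D do not depend on the algorithm's coins. The notation Õ hides factors polylogarithmic in n, and "with high probability" means with failure probability n^{−c} for any desired constant c.

### 1.1 Our Results

**The size of a summary.** Stretch 2k−1 is achievable with Õ(Λ_k) bits; see Theorem 2.6. For fixed k, assuming the girth conjecture for k, every stretch below 2k+1 requires Ω(Λ_k) bits; see Corollary 3.6. Under the conjecture, this determines the exponents of n and z for every constant stretch of at least 3 and every z.

The lower bound covers arbitrary summaries, including deterministic oracles. Without any conjecture, it gives 2^{−O(k)}·n√z bits.

**One pass.** With Õ(Λ_k) bits, one pass suffices for stretch 2k+1; see Theorem 2.2. The same algorithm has stretch 2k−1 if no vertex loses more than Λ_k/n edges. This condition always holds when z ≤ n^{1/k}, and it also holds in our hard instances. In particular, the one-pass complexity of 3-spanners is Θ̃(n^{3/2}) throughout the range z ≤ √n considered in [SGP].

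We do not determine the one-pass complexity of stretch 2k−1 when z > n^{1/k} and deletions may concentrate at a vertex. There our one-pass algorithm loses an additive 2 in the stretch.

| Stretch | Our setting | Earlier bound | Our bound (bits) |
|---|---|---|---|
| 3 | one pass, z ≤ √n | O(n^{3/2}√z) edges [BDR22, SGP] | Θ̃(n^{3/2}) |
| 3 | summary | O(n^{3/2}√z + nz) edges [BDR22] | Θ̃(n^{3/2} + n^{4/3}z^{1/3}) |
| 5 | summary | O(n^{4/3}z^{1/3} + nz) edges [BDR22] | Θ̃(n^{4/3} + n^{6/5}z^{2/5}) |
| 7 | one pass | Õ(n^{3/2}z^{1/3}) bits, offline [KKP26] | Õ(n^{4/3} + n^{6/5}z^{2/5}) |
| O(log n) | one pass | Õ(n√z) bits, offline, stretch O(log n log log n) [KKP26] | Õ(n√z) |

*Table 1: Unconditional consequences. The earlier bounds hold for all deletion sets simultaneously. Our upper bounds hold with high probability for each fixed deletion set.*

**Techniques: the algorithms.** We sample vertices, as in [DK11, FKN21], until few deletions remain away from any given edge. The clustering of Baswana and Sen [BS07] survives these deletions, and we attach ℓ₀-samplers to its clusters as in [AGM12, KW14]. The new difficulty is that both endpoints of the edge may still lose all their cluster edges. A second family of samplers reconnects one endpoint at a cost of two hops. With preprocessing, random bridges into small clusters remove this cost.

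**Techniques: the lower bound.** We blow up a graph of high girth, as in [BDPV18, SGP]. The argument for subgraphs does not extend to summaries, because each deletion reveals an input bit and parity checks can exploit this. The problem is an instance of index coding [BBJK06], which we analyze through submodularity, in the spirit of [BKL13].

Our deletions leave a hidden layered graph, resembling the distribution conjectured to be hard in [FKN21]. The main step is an approximate triangle inequality. Information about an edge between distant layers is bounded by information about edges between closer layers.

## 2 Algorithms for Spanners with Bounded Deletions

Section 2.1 reduces the problem to a tolerance property of a base algorithm. Section 2.2 verifies the property for a one-pass algorithm, and Section 2.3 improves the stretch using preprocessing.

### 2.1 The Sampling Framework

**Samplers.** A *q-sampler* is a randomized linear sketch of a set A of vertex pairs. It uses Õ(q) bits, including its seeds. For each fixed A, it returns min(q, |A|) distinct elements of A with high probability. It is obtained from q independent ℓ₀-samplers [JST11] by subtracting each answer before querying the next sampler. By linearity, known elements can be removed from A at query time. All samplers use independent coins.

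**Tolerance.** A *base algorithm* receives an integer r ≥ 2 and an edge set M′ on N ≤ r^k of the vertices. It stores Õ(Nr) bits. Given D′ ⊆ M′ of any size, it outputs a graph H that is contained in M′∖D′ with high probability.

A deleted edge is *remote* from uv if it contains neither u nor v. The base algorithm is *tolerant with stretch ρ* if it satisfies:

- **(T)** For every uv ∈ M′∖D′ with at most r remote deleted edges, Pr[dist_H(u,v) ≤ ρ] ≥ 1/2.

The number of deletions at u and v is unrestricted. Memory bounds proved with high probability are enforced by aborting.

**Parameters.** Let b = max{1, (z^k/n)^{1/(2k−1)}}. Substitution gives

$$b\le n,\qquad z\le b^2(n/b)^{1/k},\qquad \Lambda_k/2\le b^2(n/b)^{1+1/k}\le\Lambda_k. \tag{1}$$

The bound on z is an equality when b > 1.

**Lemma 2.1 (Sampling framework).** *A tolerant base algorithm with stretch ρ gives an algorithm with Õ(Λ_k) bits that outputs a ρ-spanner after z deletions, with high probability. It makes one pass if the base algorithm does.*

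*Suppose also that the base algorithm achieves stretch ρ′ in (T) whenever |D′| ≤ r. Then the output is a ρ′-spanner with high probability whenever no vertex loses more than Λ_k/n edges.*

*Proof.* Let C be a large constant and r = ⌈C(n/b)^{1/k} log n⌉. Draw ⌈Cb² log n⌉ independent vertex sets S, each containing every vertex independently with probability 1/b. With high probability, each has size at most C(n/b) log n ≤ r^k. Store each S, run the base algorithm on M[S], and output the union of the results. By (1), the memory is Õ(b²(n/b)r) = Õ(Λ_k).

Fix uv ∈ M∖D. A sample contains both endpoints with probability b^{−2}. Given this, it contains at most z/b² ≤ r/2 remote deleted edges in expectation. By Markov's inequality and (T), the sample gives dist_H(u,v) ≤ ρ with probability Ω(b^{−2}). Independence and a union bound over the edges prove the first claim.

Under the hypothesis of the second claim, the conditional expectation of the number of *all* deleted edges in S is at most

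$$z/b^2+2\Lambda_k/(nb)\le5(n/b)^{1/k}\le r/2 .$$

The same argument then gives stretch ρ′. □

### 2.2 One Pass via ClusterSketch

**Theorem 2.2 (One-pass spanners).** *There is a one-pass algorithm with Õ(Λ_k(n,z)) bits that, for every fixed stream with at most z deletions, outputs a (2k+1)-spanner with high probability. If no vertex loses more than Λ_k/n edges, and in particular if z ≤ n^{1/k}, the output is a (2k−1)-spanner with high probability.*

We construct a base algorithm, ClusterSketch.

**Clusters.** Each vertex has a random rank in {0,…,k−1}, with Pr[rank ≥ i] = r^{−i}. For each 0 ≤ i ≤ k−2, it is also *i-open* with probability 1/(10k). All these choices are independent.

A vertex x has a level ℓ(x), initially 0, and centers c₀(x) = x, …, c_{ℓ(x)}(x). With i = ℓ(x), an arriving edge xy *promotes* x if

$$\ell(y)\ge i,\qquad y\text{ is }i\text{-open},\qquad \operatorname{rank}(c_i(y))>i .$$

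In that case we set ℓ(x) = i+1 and c_{i+1}(x) = c_i(y). We call y a *parent* of x and xy a *tree edge*. Both endpoints are tested against the state before the arrival.

By induction, c_i(x) has rank at least i. It is reached from x by a walk of i tree edges, each leading from a vertex to one of its parents.

**Cells.** A *cell* is a triple (x,i,c) with owner x and level i. It *covers* a pair xy once the cell exists and c_i(y) = c has been assigned. We call y the *member* of this pair. Each cell has a 3-sampler. Each vertex y also has a 1-sampler Rev(y,i) for every level i. We record the times of all promotions and cell creations.

**Update rule.** For an arriving edge, apply the first applicable rule.

1. If it promotes an endpoint, perform the promotions and store the edge.
2. If it is covered, *assign* it to the cell that began to cover it first, breaking ties by a fixed rule. If that cell has level i and the member is y, insert the edge into the cell's sampler and into Rev(y,i).
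3. Otherwise store the edge. Name its endpoints so that i = ℓ(x) ≤ ℓ(y), and create the cell (x,i,c_i(y)).

The set of cells covering a pair only grows. Hence the cell of an unstored edge can be recomputed at the end, without knowing when the edge arrived.

**Query algorithm.**

1. Subtract every unstored deleted edge from its two samplers.
2. Add to H the surviving stored edges and the answers of all cell samplers.
3. For each cell that returned at most two edges, subtract these edges from their reverse samplers. Then add to H the answer of every reverse sampler.

When the cell samplers answer correctly, the final contents of the reverse samplers depend only on the input and the clustering. Thus all samplers answer correctly with high probability, which we assume below.

**Lemma 2.3 (Memory bound).** *With high probability, every vertex owns Õ(r) cells. Consequently ClusterSketch stores Õ(Nr) bits.*

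*Proof.* Fix x and i ≤ k−2. Condition on the ranks truncated at i and on openness at levels below i. This determines when each vertex reaches level i, and its center at that level.

List the edges xy that arrive when both endpoints have level at least i, keeping only the first edge for each value of c_i(y). The listed neighbors are distinct, and so are their centers. Each listed edge therefore has y i-open and rank(c_i(y)) > i independently with probability 1/(10kr). The vertex x leaves level i no later than the first such edge. With high probability, it creates O(kr log n) cells at level i.

At level k−1, the cells of x are indexed by vertices of rank k−1. Their expected number is N/r^{k−1} ≤ r, so there are Õ(r) with high probability. Finally, every stored edge causes a promotion or creates a cell. □

**Lemma 2.4 (Intact walks).** *Suppose at most r deleted edges are remote from uv. With probability at least 3/5,*

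$$\operatorname{dist}_H(y,c_i(y))\le i\quad\text{for all }y\notin\{u,v\}\text{ and }i\le\ell(y). \tag{2}$$

*If |D′| ≤ r, then with probability at least 4/5 the inequality holds for all y.*

*Proof.* Under the conditioning in Lemma 2.3, a given edge promotes a given endpoint from level i with probability at most 1/(10kr). It is therefore a tree edge with probability at most 1/(5r). The second claim follows by a union bound.

For the first claim, some remote deleted edge is a tree edge with probability at most 1/5. Also, u or v is open at some level with probability at most 1/5. If neither happens, then u and v are never parents. The walk from y ∉ {u,v} then avoids u, v and all remote deleted edges, so it survives. □

**Lemma 2.5 (Stretch in a cell).** *Let uv be a surviving edge assigned to a cell of level i. If (2) holds, then dist_H(u,v) ≤ 2i+3. If (2) holds for all vertices, then dist_H(u,v) ≤ 2i+1.*

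*Proof.* Let the cell be (v,i,c), so that c = c_i(u). If it has at most two surviving edges, then uv ∈ H. Otherwise it returns an edge vy with y ≠ u, and so dist_H(v,c) ≤ i+1. If u's own walk survives, this proves the bound 2i+1.

In general, Rev(u,i) still contains uv after the subtractions. It therefore returns an edge xu whose cell (x,i,c) has at least three surviving edges. One of the three edges returned by that cell has a member y′ ∉ {u,v}. Walking from u through x and y′ gives dist_H(u,c) ≤ i+2. □

**Proof of Theorem 2.2.** Every edge is stored or assigned to a cell of level at most k−1. By Lemmas 2.3–2.5, ClusterSketch is tolerant with stretch 2k+1, and it achieves stretch 2k−1 when |D′| ≤ r. Apply Lemma 2.1. □

### 2.3 Stretch 2k−1 via Bridging

**Theorem 2.6 (Summaries).** *Every edge set M on n vertices has a randomized summary of Õ(Λ_k(n,z)) bits with the following property. For each fixed D ⊆ M with |D| ≤ z, a (2k−1)-spanner of (V, M∖D) can be computed from the summary and D with high probability.*

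Cells of level at most k−2 already give stretch 2k−1. We replace the last level by a different structure.

**Spread edge sets.** A *cluster* now means the set of vertices with a common center c_{k−2}. Suppose there are Q candidate centers. A set L of oriented edges is *spread* if all heads belong to clusters and, for some integer σ ≥ 1:

- **(S1)** Every vertex has at most σ out-neighbors in each cluster.
- **(S2)** Qσ = Õ(r²).

**Lemma 2.7 (Bridging).** *Let L be spread, and suppose that membership and orientation in L can be computed for each deleted edge. There is a structure of Õ(Nr) additional bits with the following property. If uv ∈ L survives, has at most r remote deleted edges, and satisfies (2), then dist_H(u,v) ≤ 2k−1 with probability at least 0.94 over the structure's coins.*

*Proof.* Every vertex keeps a (10r)-sampler of its out-edges in L. We also perform ⌈12Qσ/r⌉ = Õ(r) independent trials, each using Õ(N) bits:

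1. Choose one of the Q centers uniformly. Form P by keeping each vertex of its cluster independently with probability 1/(2σ).
2. Let Z be the set of vertices with an out-edge into P. Store one such edge, a *bridge*, for each vertex of Z.
3. For every vertex, keep a 1-sampler of its in-edges with tail in Z.

At query time we subtract the deleted edges from the samplers. We add all answers and all surviving bridges to H.

Let uv be oriented from u to v, and let A be the set of heads of the surviving out-edges of u. If |A| ≤ 10r, then uv is recovered. Assume |A| > 10r.

Let Y consist of u, v and the endpoints of the remote deleted edges, so |Y| ≤ 4r. Call a ∈ A *good* if a ∉ Y and its cluster contains at most σ vertices of Y. At most |Y|/σ clusters violate the latter condition. By (S1), at least |A| − 2|Y| ≥ 2r vertices are good.

A trial *succeeds at a* if P contains a, no other out-neighbor of u, and no vertex of Y. For good a, this has probability at least

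$$\frac1Q\cdot\frac1{2\sigma}\Bigl(1-\frac1{2\sigma}\Bigr)^{2\sigma}\ge\frac1{8Q\sigma}.$$

These events are disjoint, so each trial succeeds with probability at least r/(4Qσ). All trials fail with probability at most e^{−3} < 0.05.

Consider a trial that succeeds at a. The bridge of u is ua, which survives. The sampler of v contains uv, so it returns an edge xv with x ∈ Z. If x = u, we are done.

Otherwise let xp be the bridge of x. Since x ∉ {u,v} and p ∉ Y, this bridge survives. By (2), both a and p are within distance k−2 of the chosen center c. The walk u, a, …, c, …, p, x, v has length at most 2k−1. □

**Proof of Theorem 2.6.** We construct a tolerant base algorithm with stretch 2k−1 and apply Lemma 2.1.

For k = 2, clusters are single vertices and (2) is trivial. Orient M′ by vertex identifiers. It is spread with Q = N ≤ r² and σ = 1, so Lemma 2.7 suffices. Assume k ≥ 3.

*Degree classes.* Store all degrees in M′. For each power of two Δ, let M_Δ contain the edges whose smaller endpoint degree lies in [Δ, 2Δ). Orient each edge away from the endpoint of smaller degree, breaking ties by identifiers. Out-degrees in M_Δ are below 2Δ.

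Let τ = Ck log n. If Δ < τr, store M_Δ explicitly. Each remaining class is treated independently as follows.

*Lower levels.* Run ClusterSketch on M_Δ with three changes.

1. Ranks lie in {0,…,k−2}, with Pr[rank ≥ i] = (τ/Δ)r^{−(i−1)} for i ≥ 1.
2. Initially, promote every vertex of degree at least Δ to level 1 through its first neighbor in M′ that is 0-open and has positive rank. Store these tree edges and skip them afterwards.
3. If update rule 3 is reached when both endpoints have level k−2, do nothing and call the edge a *top edge*.

In the second change, each neighbor qualifies independently with probability τ/(10kΔ). A suitable neighbor therefore exists with high probability.

All cells created so far have levels between 1 and k−3, and the proof of Lemma 2.3 bounds their number. The proof of Lemma 2.4 also applies, since τ/Δ ≤ 1/r.

No such cell can begin to cover a pair after both endpoints have reached level k−2. The top edges are thus exactly the unstored edges of M_Δ that are uncovered at the end of this run. They can be recognized at query time.

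*Top edges.* Let Q be the number of vertices of rank k−2, and let σ = min{r, ⌈Δ/r⌉}. Since N ≤ r^k, we have Q = Õ(1 + r³/Δ) with high probability.

Whenever x has more than σ top out-edges into the cluster of c, create a cell (x,k−2,c). Assign precisely these edges to it, using both kinds of samplers as before. Let L consist of the remaining top edges, so that (S1) holds.

Each vertex acquires at most min{Q, 2Δ/σ} new cells. If Δ ≥ r², then Q = Õ(r) and σ = r. If Δ < r², then Q = Õ(r³/Δ) and σ = Θ(Δ/r). In both cases there are Õ(r) new cells per vertex and (S2) holds. We apply Lemma 2.7 to L.

*Correctness.* Every edge is stored, belongs to a cell of level at most k−2, or belongs to L. The query algorithm can determine which case applies. Lemmas 2.4, 2.5 and 2.7 give stretch 2k−1 with probability at least 3/5 − 0.06 − o(1) > 1/2. There are O(log n) degree classes, so the total memory is Õ(Nr). □

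## 3 Lower Bound for Distances with Bounded Deletions

We prove a lower bound for a weaker task. Given the summary, the deletion set, and two vertices u and w, the algorithm must distinguish dist_G(u,w) = 1 from dist_G(u,w) ≥ 2k+1 with probability at least 2/3. We call this the *gap problem*. Any spanner or distance estimate with stretch below 2k+1 solves it.

**Theorem 3.1 (Lower bound).** *Let Γ be a bipartite graph with N vertices, maximum degree at most d, and no cycle of length at most 2k. Let t ≥ 1 be an integer, n ≥ Nt, and z ≥ 2dt². Every randomized summary for the gap problem needs at least*

$$2^{-O(k)}\,|E(\Gamma)|\,t^2$$

*bits, even on graphs of maximum degree dt. For t = 1, no deletions are needed.*

Section 3.1 turns a summary into a submodular function. Section 3.2 constructs random deletion patterns, and Section 3.3 shows that a small summary fails on one of them.

### 3.1 From Summaries to Submodular Functions

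**Graph construction.** Replace each vertex of Γ by a *group* of t vertices. Replace each edge UW by the *block* B = U×W, where U is always the left group. Let Ω be the union of the blocks, so |Ω| = |E(Γ)|t². Let Ω_B ⊆ Ω contain the pairs with an endpoint in U∪W. Then |Ω_B| ≤ 2dt².

Draw X uniformly from {0,1}^Ω and insert M = {e : X_e = 1}. Let Π consist of an s-bit summary of M together with the algorithm's coins.

**The information function.** For T ⊆ Ω, define

$$f(T)=I(X_T;\Pi\mid X_{\Omega\setminus T})=|T|-H(X\mid\Pi)+H(X_{\Omega\setminus T}\mid\Pi),$$

where H now denotes entropy. Write f(A | T) = f(A∪T) − f(T). For e ∉ T,

$$f(e\mid T)=1-H\bigl(X_e\mid\Pi,X_{\Omega\setminus(T\cup\{e\})}\bigr)\ge0. \tag{3}$$

Thus f is monotone, and it is submodular because entropy is. Moreover, f(∅) = 0 and f(Ω) ≤ s.

We use three standard consequences. The quantity f(A | T) is nonincreasing in T. It is subadditive in A. Finally, if A ⊆ T is partitioned into sets A_i, then

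$$\sum_i f(A_i\mid T\setminus A_i)\le f(A\mid T\setminus A). \tag{4}$$

**Valid pairs.** Let e = (u,w) lie in block B, and let e ∉ T. The pair (e,T) is *valid* if u and w are at distance at least 2k+1 in the graph T ∪ (Ω∖Ω_B).

**Lemma 3.2.** *Every valid pair satisfies f(e | T) ≥ 0.08.*

*Proof.* Delete D = M ∩ (Ω_B∖(T∪{e})). This set has at most z edges and is determined by the bits of X outside T∪{e}. After the deletion, the distance from u to w is 1 if X_e = 1, and at least 2k+1 otherwise. The algorithm therefore predicts X_e with probability at least 2/3. By Fano's inequality, the conditional entropy in (3) is below 0.92. □

For t = 1, each pair (e, Ω∖{e}) is valid and requires no deletion. Then (4) gives s ≥ 0.08|Ω|, which proves the last sentence of Theorem 3.1.

### 3.2 Random Valid Pairs

**The experiment.** Let K = 2k.

1. Draw α and β independently and uniformly from [1/6, 1/3].
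2. Independently give each left group U a parameter θ_U. It is *high* (θ_U = 2/3) with probability α and *low* (θ_U = 1/3) with probability 1/2 − α. Otherwise it is *free*, and θ_U is uniform in [1/3, 2/3]. Treat right groups in the same way, using β.
3. Each vertex a draws an independent uniform position in [K] and an independent uniform ξ_a ∈ [0,1]. It is *wide* if ξ_a is at most its group's parameter, and *narrow* otherwise.
4. Each block B draws an independent uniform color κ(B) ∈ [K].

A narrow vertex at position p has interval I(a) = {p}. A wide vertex has interval {p, p+1} if it is on the left, and {p−1, p} if it is on the right. Define

$$B^\kappa=\{(a,a')\in B:\kappa\in I(a)\cap I(a')\},\qquad T=\bigcup_B B^{\kappa(B)},\qquad T^B=T\cup\bigcup_{\kappa\in[K]}B^\kappa .$$

Inside B, the set T^B contains all pairs whose intervals meet. In every other block, it contains only the pairs whose intervals meet at that block's color.

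**Lemma 3.3 (Validity).** *If e = (u,w) ∈ B, I(u) = {1} and I(w) = {K}, then (e, T^B) is valid.*

*Proof.* Clearly e ∉ T^B. Since the graph is bipartite, it suffices to exclude a u–w path of length at most 2k−1 in T^B ∪ (Ω∖Ω_B). Write B = U×W. The image of such a path in Γ, together with the edge UW, has at most 2k edges and is therefore acyclic.

Let u = a₀, …, a_j = w be the vertices of the path in U∪W, so j ≤ 2k−1. We claim that I(a_i) meets I(a_{i+1}) for each i.

This is immediate if the two vertices are joined by an edge of the path in B. Otherwise the subpath between them leaves U∪W through a block B′ ≠ B. By acyclicity, it returns through the same block. Its first and last edges lie in Ω_B, hence in T^B, so both intervals contain κ(B′).

Each interval has at most two consecutive elements, so max I(a_i) ≤ i+1. But I(a_{j−1}) must contain K = 2k, while its maximum is at most j ≤ 2k−1. This is a contradiction. □

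### 3.3 Bounding the Information

**Mixed differences.** For a function g of two binary switches, put

$$\nabla g=g(1,0)+g(0,1)-g(0,0)-g(1,1).$$

For two groups, ∇_{U,W} switches each from low (0) to high (1). For two vertices, ∇_{u,w} switches each from narrow (0) to wide (1). All other random choices are held fixed.

The next lemma is a second-order form of the Margulis–Russo formula.

**Lemma 3.4 (Telescoping).** *Let x and y be independent and uniform on an interval of length η. Given x and y, let Y₁,…,Y_m, Y′₁,…,Y′_{m′} be independent. For a constant c, suppose that Y_i is in state 1 with probability x and in state 0 with probability c−x, and that the rest of its distribution is fixed. Suppose the same for Y′_j with y. Let g be a bounded function of these variables and of independent auxiliary randomness, and let Φ(x,y) = E[g | x,y]. Then*

$$\sum_{i,j}\mathbb E\,\nabla_{i,j}\,g=\eta^{-2}\,\nabla\Phi,$$

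*where ∇Φ is evaluated at the endpoints of the interval.*

*Proof.* If each variable had its own parameter, the expectation would be affine in each parameter. The chain rule therefore gives ∂_x∂_yΦ = −Σ_{i,j} E[∇_{i,j} g | x,y]. Integrate over the square. □

Define the *local information* of a block by

$$\lambda_B=f(T^B)-f(T\setminus B).$$

Let E_B denote expectation conditioned on both groups of B being free. This event has probability 1/4 for every α and β. Conditioning on it leaves the distribution of the other random choices unchanged.

**Lemma 3.5 (Averaging).** *We have*

$$\sum_B\mathbb E_B\lambda_B\le4Ks,\qquad \sum_B\sum_{(u,w)\in B}\mathbb E_B\nabla_{u,w}f(T^B)\le 972Ks. \tag{5}$$

*Proof.* *Local information.* By subadditivity, λ_B ≤ Σ_κ f(B^κ | T∖B). The color κ(B) is uniform and independent of the terms in this sum. Applying (4) to the partition of T into blocks gives

$$\sum_B\mathbb E\lambda_B\le K\,\mathbb E\sum_B f(T\cap B\mid T\setminus B)\le Ks. \tag{6}$$

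Since λ_B ≥ 0, we have E_B λ_B ≤ 4Eλ_B. This proves the first bound.

*Switching groups.* Apply Lemma 3.4 to f(T), with the groups as variables and (x,y) = (α,β). Since 0 ≤ f ≤ s, the sum of E∇_{U,W} f(T) over all left groups U and right groups W is at most 72s.

If UW is not an edge of Γ, no element of Ω depends on both switches. Raising a parameter only enlarges T. Hence the sets T in states (1,0) and (0,1) have as union and intersection the sets in states (1,1) and (0,0). Submodularity gives ∇_{U,W} f(T) ≥ 0. Dropping these terms leaves

$$\sum_{B=U\times W}\mathbb E\nabla_{U,W}f(T)\le72s .$$

Now 0 ≤ f(T^B) − f(T) ≤ λ_B in every state, so

$$\nabla_{U,W}f(T^B)\le\nabla_{U,W}f(T)+\lambda_B(1,0)+\lambda_B(0,1).$$

Given all other choices, each of the states (1,0) and (0,1) occurs with probability at least 1/36. The last two terms thus have total expectation at most 36Eλ_B. By (6),

$$\sum_{B=U\times W}\mathbb E\nabla_{U,W}f(T^B)\le72s+36Ks\le108Ks .$$

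*Switching vertices.* Fix B = U×W and condition on both groups being free. Apply Lemma 3.4 to f(T^B), with the widths of the vertices of U and W as variables and (x,y) = (θ_U, θ_W). The endpoints of the interval are exactly the low and high parameters. Therefore

$$\sum_{(u,w)\in B}\mathbb E_B\nabla_{u,w}f(T^B)=9\,\mathbb E\nabla_{U,W}f(T^B).$$

Summing over B proves the second bound. □

**Proof of Theorem 3.1.** Let ε = s/|Ω|. Choose e = (u,w) uniformly from Ω. Let B be its block, and run the experiment conditioned on both groups of B being free.

Let I be a possible left interval and J a possible right interval. Overwrite the intervals of u and w by I and J, and let T(I,J) be the resulting set T^B∖{e}. Put

$$\mu(I,J)=\mathbb E\,f\bigl(e\mid T(I,J)\bigr).$$

Enlarging I or J enlarges T(I,J), and so cannot increase μ. By Lemmas 3.2 and 3.3,

$$\mu(\{1\},\{K\})\ge0.08. \tag{7}$$

*Intervals that meet.* Suppose I∩J ≠ ∅. The set T(I,J) does not depend on the original intervals of u and w. Given everything else, those intervals equal I and J with probability at least 1/(9K²). In that case e ∈ T^B and T^B∖{e} = T(I,J). By (4),

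$$\sum_{e'\in T^B\cap B}f\bigl(e'\mid T^B\setminus\{e'\}\bigr)\le\lambda_B .$$

Averaging and using (5) gives

$$\mu(I,J)\le36K^3\varepsilon\qquad\text{whenever }I\cap J\ne\emptyset. \tag{8}$$

*Approximate modularity.* For p, q ∈ [K], write

$$\begin{aligned}T_{00}&=T(\{p\},\{q\}),&T_{10}&=T(\{p,p+1\},\{q\}),\\T_{01}&=T(\{p\},\{q-1,q\}),&T_{11}&=T(\{p,p+1\},\{q-1,q\}).\end{aligned}$$

The only pair that depends on both intervals is e, which has been removed. Hence T₁₀∩T₀₁ = T₀₀ and T₁₀∪T₀₁ = T₁₁. By submodularity,

$$\delta(p,q):=\mathbb E\bigl[f(T_{10})+f(T_{01})-f(T_{00})-f(T_{11})\bigr]\ge0 .$$

The original positions of u and w are uniform and independent of these sets. When they equal p and q, the four sets in ∇_{u,w} f(T^B) are the sets T_{ij}, with e added whenever the two intervals meet. Adding e can only increase the two positive terms. By (8), it increases each subtracted term by at most 36K³ε in expectation. The second bound in (5) now gives

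$$K^{-2}\sum_{p,q}\delta(p,q)\le972K\varepsilon+72K^3\varepsilon .$$

Every summand is nonnegative, so δ(p,q) = O(K⁵ε) for all p and q.

*The triangle inequality.* Submodularity also gives

$$f(T_{00}\cup e)+f(T_{11}\cup e)\le f(T_{10}\cup e)+f(T_{01}\cup e).$$

Take expectations and write f(T_{ij}∪e) = f(T_{ij}) + f(e | T_{ij}). After dropping the nonnegative term f(e | T₁₁), we obtain for p < q

$$\begin{aligned}\mu(\{p\},\{q\})&\le\mu(\{p,p+1\},\{q\})+\mu(\{p\},\{q-1,q\})+\delta(p,q)\\&\le\mu(\{p+1\},\{q\})+\mu(\{p\},\{q-1\})+O(K^5\varepsilon).\end{aligned}$$

Induction on q−p, with (8) as the base case, yields μ({1},{K}) = O(2^K K⁵ε). Together with (7), this gives ε ≥ 2^{−O(k)}. Hence s ≥ 2^{−O(k)}|Ω|. □

### 3.4 Consequences

**Corollary 3.6 (Matching lower bound).** *Fix k and assume the girth conjecture for k, which holds for k = 2, 3, 5. For every 1 ≤ z ≤ n², the gap problem requires Ω(Λ_k(n,z)) bits. This holds even if no vertex loses more than Λ_k/n edges.*

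*Proof.* For each N ≥ 2, there is a bipartite graph Γ with at most N vertices, no cycle of length at most 2k, maximum degree at most d = ⌊N^{1/k}⌋, and Ω(N^{1+1/k}) edges. For bounded N, a single edge suffices.

For large N, take the conjectured graph on ⌊N/2⌋ vertices and keep a bipartite subgraph with at least half its edges. If necessary, discard edges until ⌊Nd/4⌋ remain. Then split every vertex into as few copies of degree at most d as possible. This adds at most N/2 vertices and creates no short cycle.

If b < 2, then Λ_k = O(n^{1+1/k}). Apply Theorem 3.1 with N = n, t = 1 and no deletions.

Otherwise take N = max{2, ⌊n/b⌋} and t = ⌊b/2⌋. Then Nt ≤ n and d ≤ (n/b)^{1/k}. By (1), we have 2dt² ≤ z and dt ≤ Λ_k/n. Theorem 3.1 gives Ω(b²(n/b)^{1+1/k}) = Ω(Λ_k) bits. □

**Corollary 3.7 (Unconditional lower bound).** *For every 1 ≤ z ≤ n², the gap problem requires 2^{−O(k)}·n√z bits.*

*Proof.* Take t = max{1, ⌊√z/2⌋}, and let Γ be a matching with ⌊n/(2t)⌋ edges. Either t = 1 or 2t² ≤ z, so Theorem 3.1 applies. □

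**Remark 3.8.** The second term of Λ_k equals n√z·(n/√z)^{1/(2k−1)}. By Theorem 2.2 and Corollary 3.7, the one-pass complexity is therefore n^{1±o(1)}√z for every stretch that is both ω(1) and o(log n). This needs no conjecture and no restriction on where the deletions fall.
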